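# A Short Proof of Chan's Theorem on Band Toeplitz Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be generated by a continuous nonnegative periodic function $f$ whose minimum $m$ is attained at finitely many points, each a zero of $f-m$ of finite even order. R. Chan showed that a Toeplitz preconditioner $C_n$ of fixed band-width confines the eigenvalues of $C_n^{-1}T_n$ to a compact positive interval independent of $n$. We prove this from the definitions, with no auxiliary lemma and no case distinction. The interval obtained depends only on $f-m$. The proof is a streamlined form of the known comparison argument, not a new method.

**Abbreviated Title.** Short Proof for Band Preconditioners

**Key words.** Toeplitz matrix, band preconditioner, generating function, spectral equivalence

**AMS(MOS) subject classifications.** 65F10, 65F15

## 1. Introduction.

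In this note we return to the preconditioning of Hermitian Toeplitz systems $T_nx=b$ whose generating function $f$ is nonnegative and may vanish. Chan [1, Theorems 2 and 3] obtained a bounded condition number for such systems by matching $f$ at its minimum points with a trigonometric polynomial $g$. He bounded $f/g$ and transferred the bounds to the matrices through the integral representation of Toeplitz forms, see Grenander and Szegö [5].

Di Benedetto, Fiorentino and Serra [3] developed this into a general principle: the eigenvalues of the preconditioned matrix lie between the infimum and the supremum of $f/g$. The principle is now a standard tool; see, for instance, Noutsos, Serra-Capizzano and Vassalos [6, (4.4)]. The extreme eigenvalues were studied by Serra [8], and Chan and Ng [2] extended the theorem to Toeplitz-plus-band systems.

The shortest proofs known to us all follow this comparison argument. We make three economies in its presentation in [1].

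1. We subtract the minimum $m$ before forming the quotient, and add it back afterwards. The cases $m=0$ and $m>0$ then need no separate treatment, and the constants do not depend on $m$.
2. We treat all minimum points at once. There is no translation to the origin [1, Lemma 2] and no second pass for several minima.
3. We use a single nonnegative weight both to show that $C_n$ is invertible and to locate each eigenvalue. This avoids the strict eigenvalue bounds and root counting of [1, Lemma 1], and it needs no min-max principle or matrix square root.

These devices have precedents. Adding the same nonnegative term to both sides of a comparison underlies [2]. As we recall it, Potts and Steidl [7] also read the quotient of the two Toeplitz forms as a mean value of $f/g$. The gain is modest, since the original proof is already brief. We obtain a complete proof with fewer steps, but we have not found a mechanism simpler than Chan's.

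The proof is in §2 and uses nothing from later sections. In §3 we show that its scalar inequality is also necessary. In §4 we deduce the operation count, and §5 contains two examples.

We first fix the notation. For a continuous real $2\pi$-periodic function $h$, let $T_n[h]$ be the Hermitian matrix with entries

$$(T_n[h])_{p,q}=\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)e^{-i(q-p)\theta}\,d\theta,\qquad 1\le p,q\le n. \tag{1}$$

In particular, $T_n[1]=I_n$. The condition number $\kappa$ of a preconditioned matrix is the ratio of its largest eigenvalue to its smallest. This is the quantity bounded in [1].

Let $m=\min f$. We call $\theta_0$ a zero of $f-m$ of *order* $2l$, where $l$ is a positive integer, if

$$\lim_{\theta\to\theta_0}\frac{f(\theta)-m}{(\theta-\theta_0)^{2l}}\quad\text{exists and is finite and nonzero.} \tag{2}$$

In [1], $f$ is required to have $2l+1$ continuous derivatives near the minimum point $\theta_0$, with $f^{(2l)}(\theta_0)$ the first nonvanishing derivative. By Taylor's theorem, (2) then holds with limit $f^{(2l)}(\theta_0)/(2l)!$. Our hypothesis therefore covers that of [1].

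## 2. Generating Functions with Finitely Many Minimum Points.

**Theorem 1.** *Let $f$ be continuous and $2\pi$-periodic with minimum $m\ge0$. Suppose that the distinct zeros of $f-m$ modulo $2\pi$ are $\theta_1,\dots,\theta_k$, of orders $2l_1,\dots,2l_k$. Put*

$$a(\theta)=\prod_{j=1}^k[2-2\cos(\theta-\theta_j)]^{l_j},\qquad C_n=T_n[a+m].$$

*Then there are constants $\alpha,\beta>0$, depending only on $f-m$, such that*

$$\alpha(a+m)\le f\le\beta(a+m). \tag{3}$$

*For every $n\ge1$, $C_n$ is positive definite. For any $\alpha,\beta>0$ satisfying (3), all eigenvalues of $C_n^{-1}T_n[f]$ lie in $[\alpha,\beta]$, so that $\kappa(C_n^{-1}T_n[f])\le\beta/\alpha$.*

**Proof:** Away from the $\theta_j$, the quotient $(f-m)/a$ is continuous and positive. At each $\theta_j$ it has a finite nonzero limit, by (2) and because $(2-2\cos t)/t^2\to1$ as $t\to0$. It thus extends to a positive continuous function on $[-\pi,\pi]$, and so lies between constants $\alpha$ and $\beta$ with $0<\alpha\le1\le\beta$. Adding $\alpha a\le f-m\le\beta a$ and $\alpha m\le m\le\beta m$ gives (3).

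For a vector $u\ne0$, put $w(\theta)=\frac1{2\pi}\big|\sum_{q=1}^n u_qe^{-iq\theta}\big|^2$. Expanding the square and using (1), we get

$$u^*T_n[h]u=\int_{-\pi}^{\pi}hw\,d\theta. \tag{4}$$

Taking $h=1$ shows that the continuous function $w\ge0$ is positive on some interval. Since $a+m$ is positive outside a finite set, $u^*C_nu>0$. Hence $C_n$ is positive definite. If now $T_n[f]u=\lambda C_nu$, then by (4) and (3),

$$\lambda=\frac{\int_{-\pi}^{\pi}fw\,d\theta}{\int_{-\pi}^{\pi}(a+m)w\,d\theta}\in[\alpha,\beta].\qquad\Box$$

This contains Theorem 3 of [1]. Theorem 2 of [1] is the case $k=1$, $\theta_1=0$.

## 3. Necessity of the Scalar Inequality.

Nothing is lost in passing from (3) to the eigenvalues. The following converse belongs to the known theory of extreme eigenvalues, see Serra [8]. We include a proof for completeness.

**Theorem 2.** *Let $f$, $a$ and $C_n$ be as in Theorem 1. If the eigenvalues of $C_n^{-1}T_n[f]$ lie in $[\alpha,\beta]$ for every $n$, then (3) holds with the same $\alpha$ and $\beta$.*

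**Proof:** The Hermitian matrix $C_n^{-1/2}T_n[f]C_n^{-1/2}$ is similar to $C_n^{-1}T_n[f]$. Hence for all $u$,

$$\alpha\,u^*C_nu\le u^*T_n[f]u\le\beta\,u^*C_nu. \tag{5}$$

Fix $\phi$ and take $u_q=e^{iq\phi}/\sqrt n$. Then $w$ is the normalized Fejér kernel centered at $\phi$, so (4) is a Fejér mean of $h$ at $\phi$. By Fejér's theorem, these means converge to $h(\phi)$ for every continuous periodic $h$. Letting $n\to\infty$ in (5) gives (3) at $\phi$. $\Box$

Thus any proof of uniform eigenvalue bounds for this preconditioner also establishes (3).

## 4. Computational Cost.

Let $f$ be as in Theorem 1, and suppose that the diagonals of $T_n[f]$ and $C_n$ are given. By (3) and (4), $T_n[f]$ is positive definite along with $C_n$. For two Hermitian positive definite matrices, $s$ steps of the preconditioned conjugate gradient method in exact arithmetic multiply the energy norm of the error by at most

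$$2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^s,$$

see Golub and Van Loan [4]. Since $\kappa\le\beta/\alpha$, any fixed relative accuracy in that norm is reached in a number of steps bounded independently of $n$.

The trigonometric polynomial $a+m$ has degree $l=l_1+\dots+l_k$, so $C_n$ has band-width at most $2l+1$. Its Cholesky factorization costs $O(l^2n)$ operations. Each step then needs $O(ln)$ operations for the band solves and $O(n\log n)$ for the product with $T_n[f]$ by the Fast Fourier Transform. We recover the total of $O(n\log n)$ operations found in [1].

## 5. Examples and Concluding Remarks.

Consider first $f(\theta)=\theta^4+m$ on $[-\pi,\pi]$, extended periodically, with $m\ge0$. Here $a(\theta)=(2\sin(\theta/2))^4$. From $2|\theta|/\pi\le|2\sin(\theta/2)|\le|\theta|$ we get $1\le(f-m)/a\le\pi^4/16$. The proof of Theorem 1 therefore gives

$$\kappa(C_n^{-1}T_n[f])\le\frac{\pi^4}{16}\qquad\text{for all }n\ge1\text{ and }m\ge0.$$

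The cases $m=0$ and $m=1$ appear in [1, §7].

Our second example shows that $\kappa$ cannot be replaced in Theorem 1 by the ratio of the extreme singular values. Let $a=2-2\cos\theta$ and $f=a+a^2$. Then $m=0$ and $C_n=\mathrm{tridiag}[-1,2,-1]$. Since $a\le f\le5a$, the eigenvalues of $M_n=C_n^{-1}T_n[f]$ lie in $[1,5]$. In particular, $\|M_n^{-1}\|_2\ge1/5$.

For $n\ge3$, the first columns of $T_n[a^2]$ and $C_n^2$ are $(6,-4,1,0,\dots,0)^*$ and $(5,-4,1,0,\dots,0)^*$ respectively. Writing $e_1$ for the first unit vector, we obtain

$$M_ne_1=(e_1+C_ne_1)+C_n^{-1}e_1=(3,-1,0,\dots,0)^*+\frac{(n,n-1,\dots,1)^*}{n+1}.$$

The last vector has squared norm $n(2n+1)/(6n+6)\ge n/4$. Hence

$$\|M_n\|_2\,\|M_n^{-1}\|_2\ge\frac15\left(\frac{\sqrt n}{2}-\sqrt{10}\right)\longrightarrow\infty.$$

The theorem must therefore be read as a statement about eigenvalues, which is what the estimate in §4 requires.
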